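# Annealing multicategory hinge losses: Optimal smoothings and exact complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multiclass $\mathcal C$-loss is a smooth loss that tends to the Crammer–Singer hinge loss as its temperature $T$ tends to zero. We determine the cost of following the trained classifier along this limit, and the smallest cost that any smoothing can have. With $n$ examples, $m$ classes and regularization parameter $\gamma$, every symmetric convex smoothing needs $\sqrt{\min\{nm,\gamma/T\}}$ path-following steps in the worst case, up to logarithmic factors. This bound is attained. The $\mathcal C$-loss has complexity $\sqrt{\gamma/T}$, so it is optimal above the temperature $\gamma/(nm)$. Below that temperature, a new Fisher-consistent majorization loss is optimal. For fixed $m$ we also give one formula for the complexity of every regular separable smoothing. Finally, selecting the temperature of the $\mathcal C$-loss by validation is NP-hard. Under the strong exponential time hypothesis, no algorithm for this task improves on the exponent of Newton annealing.

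*Keywords:* Multiclass margin classification; Coherence losses; Deterministic annealing; Path following; Lower bounds

## 1. Introduction

A loss with a temperature connects soft classifiers, which estimate class probabilities, to the support vector machine (SVM) [11,21]. Zhang et al. [20] built such a connection for multicategory problems. Their multiclass $\mathcal C$-loss is smooth, convex and Fisher-consistent, and it majorizes the 0–1 loss. As the temperature falls, the trained classifier converges to the SVM of Crammer and Singer [5].

The construction comes from deterministic annealing [15], in which one lowers the temperature gradually and tracks the minimizer. Zhang et al. considered doing so in their boosting algorithm and reported instability at low temperature. Their convergence theorem gives no estimate of the work needed to reach the hinge loss. It also leaves open whether another smoothing would do better. In this paper we answer both questions for regularized linear classifiers.

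### 1.1. Annealing of multicategory margin classifiers

Let $\{(\mathbf x_i,c_i)\}_{i=1}^n$ be a training set in a Euclidean space of any dimension, with $\|\mathbf x_i\|\le1$, $c_i\in\{1,\dots,m\}$ and $m\ge2$. A classifier $\mathbf W=(\mathbf w_1,\dots,\mathbf w_m)$ gives class $j$ the score $g_j(\mathbf x)=\mathbf w_j\cdot\mathbf x$. Put
$$v_{ij}(\mathbf W)=\mathbf w_j\cdot\mathbf x_i+\mathbb I_{\{j\ne c_i\}}.$$
The Crammer–Singer loss of example $i$ is $\max_jv_{ij}-v_{ic_i}$. We smooth the maximum.

**Definition 1.** Let $B\ge1$. A convex, differentiable, symmetric function $\Psi:\mathbb R^m\to\mathbb R$ is a *$B$-smoothing* if $0\le\Psi(\mathbf v)-\max_jv_j\le B$ for all $\mathbf v$, and $\sigma(u)=\partial_1\Psi(u,0,\dots,0)$ is $B$-Lipschitz.

The two conditions fix the unit of temperature up to a factor $B$. No separability is assumed. Since $\Psi-\max$ is bounded, $\nabla\Psi$ is always a probability vector. The classifier $\mathbf W_T$ at temperature $T$ is the unique minimizer of
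$$\frac12\sum_{j=1}^m\|\mathbf w_j\|^2+\frac\gamma n\sum_{i=1}^n\big[T\Psi(\mathbf v_i/T)-v_{ic_i}\big].\tag{1}$$
It is continuous in $T$ and satisfies
$$\mathbf w_j=\frac\gamma n\sum_{i=1}^n\big[\mathbb I_{\{j=c_i\}}-\partial_j\Psi(\mathbf v_i/T)\big]\mathbf x_i.\tag{2}$$
Hence $\sum_j\mathbf w_j=\mathbf 0$ and $\|\mathbf W_T\|\le\sqrt2\gamma$. The choice $\Psi(\mathbf v)=\log\sum_je^{v_j}$ gives the $\mathcal C$-loss, with $B=\max\{1,\log m\}$. Problem (1) is then the multiclass $\mathcal C$ learning of [20], without intercepts as in [5].

Write $D_{ijk}=v_{ij}-v_{ik}$ and $\Delta_{ij}(T)=\max_kv_{ik}(\mathbf W_T)-v_{ij}(\mathbf W_T)$.

**Definition 2.** A pair $(\mathbf W,T)$ is *central* if, for all $i,j,k$,
$$|D_{ijk}(\mathbf W)-D_{ijk}(\mathbf W_T)|\le T+\tfrac12\big(\Delta_{ij}(T)+\Delta_{ik}(T)\big).$$
The *annealing complexity* $N_\Psi(n,\gamma,T_0)$ is the least number of segments in a polygonal curve of central pairs from temperature $1$ to temperature $T_0$, maximized over training sets of size $n$.

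Thus competing classes must be tracked to within about one temperature, and distant classes only roughly. A segment may be a cooling step, a Newton step or any extrapolation, chosen with full knowledge of the data. Counting segments in a neighborhood of a path is also how Allamigeon et al. [1] bound interior point methods from below.

Smoothings of the maximum are usually compared by their error and smoothness [12]. In that comparison log-sum-exp is nearly optimal [16]. Path following is best understood for logarithmic barriers. There the number of steps is about the square root of the number of constraints [13], and Deza et al. [7] showed, using redundant Klee–Minty cubes, that the path can turn nearly that often. Self-concordance has been adapted to logistic regression [2], to the design of losses [14] and to smoothing Newton methods [6]. Exact SVM regularization paths can have exponentially many pieces [8]. Hardness results with one free parameter are known for bilevel linear programs [18] and for Lasso validation [17]. We are not aware of an earlier lower bound on path following that holds for all smoothings at once.

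### 1.2. Contributions and outline

Throughout, $L=\log(2nm\gamma/T_0)$, and $\widetilde\Theta$ and $\widetilde\Omega$ hide powers of $L$. Our main result is the minimax identity
$$\min_\Psi N_\Psi(n,\gamma,T_0)=\widetilde\Theta\Big(\sqrt{\min\{nm,\ \gamma/T_0\}}\Big).$$
The minimum is over all $B$-smoothings with polylogarithmic $B$, even those designed for the given $n$, $\gamma$ and $T_0$. We exhibit an optimal loss in each regime, compute the complexity of individual smoothings, and show that the same exponents govern temperature selection by arbitrary algorithms.

The lower bound uses three known ideas: repeated constraints as weights [7], tent maps weighted by powers of $1/4$ [19], and reading many bits from one real parameter [18]. Our construction makes them work for an arbitrary smoothing with no loss in the exponent.

Section 2 gives the general lower bound. Section 3 presents the new loss and the matching upper bounds. Section 4 treats temperature selection, and Section 5 concludes. The proofs are in the appendices.

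## 2. A general result on annealing

Define the *tail* $S(t)=\sigma(-t)$. It is the weight that $\Psi$ gives to a class lying $t$ below all the others. Put
$$A_\Psi(n,\gamma,T_0)=\max_{t\ge1}\Big(\frac{tS(t)}n+\frac{T_0t^2}\gamma\Big)^{-1/2}.\tag{3}$$

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $\Psi$ be a $B$-smoothing, $\gamma\ge10^5$, $0<T_0\le1/\gamma$ and $n\ge C(B+\log(\gamma/T_0))$. Then*
$$N_\Psi(n,\gamma,T_0)\ge\frac{A_\Psi(n,\gamma,T_0)}{C\,(B+\log(\gamma/T_0))^{13}}.$$

The proof is given in Appendix A. We have not optimized the constants or the logarithmic powers. By symmetry $\sigma(0)=1/m$, so $S(1)\le1/m$ for every smoothing. Taking $t=1$ in (3) gives the following.

**Corollary 4.** *Under the conditions of Theorem 3, every smoothing with $B=L^{O(1)}$ satisfies*
$$N_\Psi(n,\gamma,T_0)=\widetilde\Omega\Big(\sqrt{\min\{nm,\gamma/T_0\}}\Big).$$

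For the $\mathcal C$-loss, $S(t)\le e^{-t}$. Taking $t=\log(\gamma/T_0)$ gives the stronger bound $\widetilde\Omega(\sqrt{\gamma/T_0})$, which holds even for training sets of logarithmic size.

## 3. Optimal multiclass losses

### 3.1. Separable smoothings

We use the standard variational form of a separable smoothing [3,4]:
$$\Psi_\varphi(\mathbf v)=\min_\xi\Big\{\xi+\sum_{j=1}^m\varphi(v_j-\xi)\Big\}-\varphi(0).\tag{4}$$

**Definition 5.** A convex function $\varphi$, defined on an open interval containing $(-\infty,0]$, is a *regular generator* if $\varphi(-\infty)=0$, $\varphi'(0)=1$, and there are $c_0,C_0>0$ such that, for every $t\le0$:

1. $\varphi$ extends holomorphically to the disk $|z-t|<c_0(1+|t|)$, on which $0<|\varphi''(z)|\le C_0(1+|t|)^{-2}$;
2. $\varphi'(t)\le C_0(1+|t|)\varphi''(t)$.

The generator $e^u$ gives the $\mathcal C$-loss. The power generators $(1-u)^{1-q}/(q-1)$ with $q>1$ are regular too. We introduce
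$$\varphi_H(u)=\frac1{1+\log(1-u)},\qquad\Psi_H(\mathbf v)=\frac1m\Psi_{\varphi_H}(m\mathbf v),$$
and call the resulting loss the *harmonic $\mathcal C$-loss*. It keeps the statistical properties for which the $\mathcal C$-loss was proposed.

**Proposition 6.** *(i) The generator $\varphi_H$ is regular, and $\Psi_H$ is a $B$-smoothing with $B=2(3+\log m)^2$. The harmonic $\mathcal C$-loss lies between the Crammer–Singer loss and that loss plus $T$.*

*(ii) Let $\varphi$ be regular, $T>0$, and let the class probabilities $P_1,\dots,P_m$ be positive. Put $\psi(\mathbf g,c)=T\Psi_\varphi((\mathbf g+\mathbf 1-\mathbf e_c)/T)-g_c$. Then $\sum_cP_c\psi(\mathbf g,c)$ has a unique minimizer $\hat{\mathbf g}$ subject to $\sum_jg_j=0$, and $P_j>P_k$ implies $\hat g_j>\hat g_k$. Moreover, $P$ is the unique stationary distribution of the stochastic matrix with rows $\nabla\Psi_\varphi((\hat{\mathbf g}+\mathbf 1-\mathbf e_c)/T)$.*

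The proof is given in Appendix B.

### 3.2. Newton annealing

For the $\mathcal C$-loss we apply Newton's method to (1). For other generators we substitute (4) into (1) and apply it jointly to $\mathbf W$ and $\xi_1,\dots,\xi_n$.

**Algorithm 1.** Newton annealing to temperature $T_0$.

1. Start at a sufficiently high temperature $T=e^{O(L)}$, with $\mathbf W=\mathbf 0$. If the $\xi_i$ are present, set them by $m\varphi'(-\xi_i/T)=1$.
2. While $T>T_0$, replace $T$ by $\max\{T_0,\,T/(1+Z/4)\}$ and take one full Newton step. The cooling rate $Z$ is given in (14).

For $\Psi_H$ we run the algorithm with generator $\varphi_H$ down to $T_0/m$.

**Theorem 7.** *Let $\gamma\ge1\ge T_0$. Algorithm 1 traces a polygonal curve of central pairs, and its number of steps is*

*(i) $O(L^3\sqrt{\gamma/T_0})$ for the $\mathcal C$-loss;*

*(ii) $O(L^3\sqrt{nm})$ for the harmonic $\mathcal C$-loss;*

*(iii) $O(L^2(\sqrt n+A_\varphi))$ for any regular generator, where $A_\varphi$ is (3) with $S(t)$ replaced by $\varphi'(1-t)$.*

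*The constants are absolute in (i) and (ii), and depend on $\varphi$ and $m$ in (iii).*

The proof is given in Appendix C. Together with Corollary 4 it yields our main result.

**Corollary 8.** *Assume the conditions of Theorem 3, with $2(3+\log m)^2\le B\le L^{O(1)}$. The least annealing complexity of a $B$-smoothing is*
$$\widetilde\Theta\Big(\sqrt{\min\{nm,\gamma/T_0\}}\Big).$$
*Up to logarithmic factors, the $\mathcal C$-loss attains it for $T_0\ge\gamma/(nm)$, and the harmonic $\mathcal C$-loss attains it for $T_0\le\gamma/(nm)$.*

The minimizer in (4) satisfies $\xi\ge\max_jv_j$. Hence $S(t)\le\varphi'(-t)\le\varphi'(1-t)$, and $A_{\Psi_\varphi}\ge A_\varphi$. Also $A_\varphi\ge\sqrt{n/2}$ when $T_0\le\gamma/n$. Theorems 3 and 7 therefore match for each generator separately.

**Corollary 9.** *Fix $m$ and a regular generator $\varphi$. Under the conditions of Theorem 3 and for $T_0\le\gamma/n$, we have $N_{\Psi_\varphi}=\widetilde\Theta(A_\varphi)$.*

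**Table 1.** Annealing complexity up to logarithmic factors, under the conditions of Theorem 3. Every entry is both an upper and a lower bound.

| Smoothing | Complexity | Additional conditions |
|---|---|---|
| $\mathcal C$-loss | $\sqrt{\gamma/T_0}$ | none |
| Power generator, $q>1$ | $\sqrt n\,\big(\gamma/(nT_0)\big)^{\frac{q-1}{2(q+1)}}$ | $m$ fixed, $T_0\le\gamma/n$ |
| Harmonic $\mathcal C$-loss | $\sqrt{nm}$ | $T_0\le\gamma/(nm)$ |
| Best smoothing | $\sqrt{\min\{nm,\gamma/T_0\}}$ | $B$ as in Corollary 8 |

**Remark 1.** At a single temperature, (1) is a convex problem, and methods that leave the path are not subject to Theorem 3. Nor are smoothings that depend on the feature vectors, such as the weighted barriers of [10]. The next section concerns a task for which leaving the path does not help.

## 4. Application to temperature selection

An instance of *temperature selection* consists of a training set, $\gamma$, an interval $[T_0,T_1]\subset(0,1]$ and one labeled validation point $(\mathbf x,c)$ with $\|\mathbf x\|\le1$. All numbers are rational. The task is to estimate, to within $T_0/2$, the largest margin $g_c(\mathbf x)-\max_{j\ne c}g_j(\mathbf x)$ attained by $\mathbf W_T$ on the interval.

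The strong exponential time hypothesis (SETH) [9] states that, for each $\epsilon>0$, there is a $k$ such that $k$-SAT on $V$ variables cannot be solved in time $O(2^{(1-\epsilon)V})$. Below, "poly" is a polynomial in the length of the input.

**Theorem 10.** *(i) In each case of Theorem 7, a piecewise polynomial in $1/T$ that is within $\epsilon\in(0,1)$ of $\mathbf W_T$ on $[T_0,1]$ can be computed with $O((L+\log(1/\epsilon))^2)$ times as many Newton steps. In particular, temperature selection takes polynomial time for the harmonic $\mathcal C$-loss.*

*(ii) Fix $m$, $\gamma=10^5$ and a smoothing with $S(t)=O(t^{-q})$ for some $q>1$. Then temperature selection is NP-hard. Under SETH it cannot be solved in time*
$$T_0^{-\frac{q-1}{2(q+1)}+\epsilon}\,\mathrm{poly}$$
*for any $\epsilon>0$. For the $\mathcal C$-loss it cannot be solved in time $T_0^{-1/2+\epsilon}\,\mathrm{poly}$.*

*(iii) Let $\gamma=10^5$, and let $\Psi_m$ be any family of smoothings with $B=(\log 2m)^{O(1)}$. If $m$ is given in binary, temperature selection is NP-hard. Under SETH it cannot be solved in time $\min\{m,1/T_0\}^{1/2-\epsilon}\,\mathrm{poly}$ for any $\epsilon>0$.*

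The proof is given in Appendix D. By (i) and (ii), the exponents of $T_0$ in the first two rows of Table 1 are optimal among all algorithms, assuming SETH. By (iii), no smoothing permits selection in time polynomial in both $\log m$ and $\log(1/T_0)$, unless P = NP.

## 5. Conclusion

We have determined the worst-case cost of annealing a smooth multiclass loss to the hinge loss. The $\mathcal C$-loss is an optimal choice down to the temperature $\gamma/(nm)$. Below it, the harmonic $\mathcal C$-loss is optimal, and it retains Fisher consistency, majorization and class probability estimation. The cost on typical data remains open, as does the worst-case cost of long cooling steps followed by Newton iterations that leave the central region.

## Appendix A. The proof of Theorem 3

### A.1. Reduction to one weight vector

The function $u\mapsto\Psi(u,0,\dots,0)$ is convex, has derivative $\sigma$, and lies between $u_+$ and $u_++B$. Hence, for $t>0$,
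$$\sigma(-t)\le B/t,\qquad1-\sigma(t)\le B/t.\tag{5}$$

All our examples have label $1$ and features $\mathbf x_i=\mathbf a_i/3$, with $\|\mathbf a_i\|\le3$. By symmetry and uniqueness, $\mathbf w_2=\dots=\mathbf w_m$. Put $\mathbf z=(\mathbf w_1-\mathbf w_2)/3$. Then $D_{i12}=\mathbf a_i\cdot\mathbf z-1$, and (2) becomes
$$\lambda\mathbf z=\sum_{i=1}^n\Big[1-\sigma\Big(\frac{\mathbf a_i\cdot\mathbf z-1}T\Big)\Big]\mathbf a_i,\qquad\lambda=\frac{9n(m-1)}{\gamma m}\le\frac{9n}\gamma.\tag{6}$$
This is the stationarity equation of a strongly convex function, so its solution is unique.

### A.2. The training set

Fix $K\ge1$, and put $r=\lceil\log_2K\rceil+1$ and $\delta=2^{-r-4}$. Then $32K\le1/\delta<64K$.

We make the solution of (6) evaluate a network with one input $y_{\rm d}$. Each *gate* $g$ has a list of affine *forms* $b+ky_j$, where $j$ is the input or an earlier gate and $|b|,|k|\le2$. Its value $y_g$ will be close to the minimum of its forms. Every list contains the constant $1-2\delta$, called the *cap*. The other forms are:

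- gate $0$: $y_{\rm d}-2$;
- gate $1$: $\delta-y_0$;
- gate $k+1$, for $1\le k\le K$: $1-2y_k$ and $1+2y_k$.

For Appendix D we also allow a CNF formula in variables indexed by $\{1,\dots,K\}$. The two literals of variable $k$ have values $y_k$ and $-y_k$. Each clause gets a gate whose forms are the negated values of its literals. An output gate has the form $-y_g$ for every clause gate $g$. We say that $g'$ *reads* $g$ if a form of $g'$ involves $y_g$.

Let $Q$ be an integer that is at least $2000$, $32B$, $64K$ and the total number of forms. Suppose that $n\ge20Q$, $\gamma\ge10^5$, $T_0\le1/\gamma$, and that some $t\ge1$ satisfies
$$\frac{tS(t)}n+\frac{T_0t^2}\gamma\le4^{-K}Q^{-24}.\tag{7}$$
Set
$$t'=Q^4t,\quad M=Q^7t,\quad\rho=QMT_0,\quad T_1=3Q^2T_0,\quad\nu=\lfloor n/10\rfloor.$$
Condition (7) and $\gamma T_0\le1$ give $tT_0\le Q^{-12}$. Therefore
$$\rho\le Q^{-4},\qquad t'T_1\le1,\qquad2t'T_1/\rho=6/Q^2\le\delta,\qquad\lambda\le180\nu/\gamma.\tag{8}$$

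Give gate $k$ the *force* $f_k=\big((1-3\delta)/4\big)^k/(QM)$, for $0\le k\le K+1$. Give each clause gate the force $\delta f_{K+1}/(4Q)$, and the output gate one eighth of that. Since $(1-3\delta)^{K+1}\ge1/2$,
$$4\sum_{g'\text{ reads }g}f_{g'}\le(1-2\delta)f_g,\qquad\sum_gf_g\le2f_0,\qquad f_g\ge\frac{4^{-K}}{Q^{11}t}.\tag{9}$$
From (5), (7) and $S(t')\le S(t)$ we obtain, for every gate,
$$S(t')\le Q^{-3}\min\{1,\nu f_g\}.\tag{10}$$

The feature space has an orthonormal basis consisting of $\mathbf e_{\rm u}$, $\mathbf e_{\rm d}$ and one vector $\mathbf e_g$ for each gate. The following vectors are called *walls*:

- the two *anchors* $\mathbf e_{\rm u}$ and $\mathbf e_{\rm u}+\mathbf e_{\rm d}/M$, each with multiplicity $\nu$;
- for each form $b+ky_j$ of each gate $g$, the vector $(1-\rho b)\mathbf e_{\rm u}+\mathbf e_g-k\mathbf e_j$, with multiplicity $\nu_g=\lceil4\nu f_g\rceil$.

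Write $\nu_{\mathbf a}$ for the multiplicity of wall $\mathbf a$. Every wall has norm at most $3$, and $\sum_{\mathbf a}\nu_{\mathbf a}\le2\nu+Q(4\nu f_0+1)\le4\nu$. Put
$$\mathbf f=\nu\Big(\frac12\mathbf e_{\rm u}+\frac3{8M}\mathbf e_{\rm d}+\sum_gf_g\mathbf e_g\Big),\qquad\mathbf q=\mathbf f-\sum_{\mathbf a}\nu_{\mathbf a}\mathbf a.$$
The remaining $n'\ge6\nu$ examples all equal $\mathbf q/n'$. Their norm is at most $3$, since $\|\mathbf q\|\le13\nu$. The $n$ vectors sum to $\mathbf f$, so (6) reads
$$\lambda\mathbf z+\beta\mathbf q+\sum_{\mathbf a}\nu_{\mathbf a}\sigma(\omega_{\mathbf a})\mathbf a=\mathbf f,\tag{11}$$
where $\omega_{\mathbf a}=(\mathbf a\cdot\mathbf z-1)/T$ and $\beta=\sigma\big((\mathbf q\cdot\mathbf z/n'-1)/T\big)$.

Define $y_j=z_j/\rho$ for $j\ne{\rm u}$. The wall of a form $b+ky_j$ of gate $g$ satisfies
$$\mathbf a\cdot\mathbf z-1=\rho(y_g-b-ky_j)+(1-\rho b)(z_{\rm u}-1).\tag{12}$$

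### A.3. The solution evaluates the network

**Lemma 11.** *For every $T\in[T_0,T_1]$, the solution of (11) satisfies*
$$|z_{\rm u}-1|\le QT/2,\qquad\frac T{Q^2T_0}\le y_{\rm d}\le\frac T{T_0},$$
*and each $y_g$ is within $\delta$ of the minimum of its forms.*

**Proof.** We first study a truncated equation. In the term $\lambda\mathbf z$, clip $z_{\rm u}$ to $[-2,2]$ and every other coordinate to $[-3Q^2\rho,3Q^2\rho]$. Replace $\beta$ by $\min\{\beta,S(1/T)\}$.

*Existence.* The truncated equation is the stationarity equation of a convex function. We can write $\mathbf f=\sum p_{\mathbf a}\mathbf a$ with $0\le p_{\mathbf a}\le\nu_{\mathbf a}$: put $\nu f_g$ on the cap of $g$, put $3\nu/8$ on the second anchor, and put the remainder on the first. Thus $\sum\nu_{\mathbf a}(\mathbf a\cdot\mathbf z-1)_+-\mathbf f\cdot\mathbf z$ is bounded below. The primitive of the $\beta$ term is also bounded below, and that of the clipped term is coercive. So a solution $\mathbf z$ exists.

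*Error terms.* Let $\boldsymbol\varepsilon$ be the sum of the two truncated terms. In a coordinate other than ${\rm u}$, the clipped term has size at most $540\nu Q^{10}tT_0/\gamma$. By (7) and (9), this is at most $\delta\nu f_g/2$ for every $g$.

The truncated $\beta$ is at most $S(t')$, by (8). A gate that reads $g$ has multiplicity at most $\nu_g$. Hence $|q_g|\le3Q\nu_g\le15Q\max\{1,\nu f_g\}$, and likewise $|q_{\rm d}|\le3Q\nu_0$. Using (10), we get
$$|\varepsilon_g|\le\delta\nu f_g,\qquad|\varepsilon_{\rm d}|\le\delta\nu f_0,\qquad|\varepsilon_{\rm u}|\le2\lambda+13\nu/Q^3\le\nu/200.$$

*Gates.* Let $\Lambda_g=\nu_g\sum\sigma(\omega_{\mathbf a})$, summed over the walls of $g$. Coordinate $g$ of the equation gives
$$|\Lambda_g-\nu f_g|\le\delta\nu f_g+2\sum_{g'\text{ reads }g}\Lambda_{g'}.$$
Induction from the last gate to the first, using (9), yields $\delta\nu f_g\le\Lambda_g\le2\nu f_g$.

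By the upper bound, every wall of $g$ has $\sigma(\omega_{\mathbf a})\le1/2$, so $\omega_{\mathbf a}\le2B\le Q$ by (5). By the lower bound, some wall of $g$ has
$$\sigma(\omega_{\mathbf a})\ge\frac{\delta\nu f_g}{Q\nu_g}\ge\frac{\min\{1,\nu f_g\}}{5Q^2}>S(t'),$$
so $\omega_{\mathbf a}>-t'$ for that wall.

*Anchors.* Let $\omega$ and $\omega'$ belong to the first and second anchor. Coordinates ${\rm d}$ and ${\rm u}$ give
$$|\sigma(\omega')-3/8|\le3/Q,\qquad|\sigma(\omega)+\sigma(\omega')-1/2|\le8/Q+1/200.$$
So $\sigma(\omega)\in[1/16,3/16]$ and $\sigma(\omega')\in[5/16,7/16]$. By (5), $|\omega|,|\omega'|\le16B\le Q/2$. By the Lipschitz condition, $\omega'-\omega\ge1/(8B)\ge1/Q$. Since $z_{\rm u}-1=T\omega$ and $z_{\rm d}=MT(\omega'-\omega)$, the first two claims follow.

Now (12) and (8) show that $y_g$ is at most each of its forms plus $\delta$, and at least one of its forms minus $\delta$. This is the third claim.

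*The truncations are inactive.* We have $0<y_{\rm d}\le3Q^2$ and $y_0\in[-2-\delta,1-\delta]$. By induction, $|y_k|\le1-\delta$ for $1\le k\le K+1$. Clause and output gates have $|y_g|\le2$. So no coordinate is clipped. By (8) and (12), every wall has $\mathbf a\cdot\mathbf z\ge1/2$, while $\mathbf f\cdot\mathbf z\le\nu$. Hence $\mathbf q\cdot\mathbf z\le0$ and $\beta\le S(1/T)$. Thus $\mathbf z$ solves (11), whose solution is unique. □

### A.4. Sign patterns

Call $\mathbf s\in\{\pm1\}^K$ *admissible* if it has no $r$ consecutive entries equal to $-1$. Since $K2^{-r}\le1/2$, there are at least $2^{K-1}$ admissible patterns.

**Lemma 12.** *For each admissible $\mathbf s$ there is a $T_{\mathbf s}\in[T_0,T_1]$ at which $s_ky_k\ge7\delta$ for $k=1,\dots,K$.*

**Proof.** Define $\bar y_{K+1}=1/3$ and $\bar y_k=s_k(1-\bar y_{k+1})/2$. These numbers lie in $[-1,1]$. If $s_k=1$ then $1+\bar y_k\ge1$, and otherwise $1+\bar y_k=(1+\bar y_{k+1})/2$. Admissibility therefore gives $1+\bar y_k\ge2^{1-r}$. It follows in turn that
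$$1-|\bar y_k|=\frac{1+\bar y_{k+1}}2\ge16\delta,\qquad s_k\bar y_k=\frac{1-\bar y_{k+1}}2\ge8\delta.$$

We construct nested closed temperature intervals $I_1\supset\dots\supset I_K$ such that the continuous function $y_k$ maps $I_k$ onto $[\bar y_k-\delta,\bar y_k+\delta]$. Lemma 11 gives $y_{\rm d}(T_0)\le1$ and $y_{\rm d}(T_1)\ge3$. Hence $y_1(T_0)\ge1-3\delta$ and $y_1(T_1)\le-1+5\delta$, so $I_1$ exists.

On $I_k$ the smallest form of gate $k+1$ is $1-2s_ky_k$. Thus
$$|y_{k+1}-\bar y_{k+1}+2s_k(y_k-\bar y_k)|\le\delta.$$
So $y_{k+1}-\bar y_{k+1}$ takes a value at least $\delta$ and a value at most $-\delta$ on $I_k$, and $I_{k+1}$ exists. Any point of $I_K$ serves as $T_{\mathbf s}$. □

### A.5. Counting segments

A central curve contains a pair $(\widetilde{\mathbf W},T_{\mathbf s})$ for each admissible $\mathbf s$. Put $\tilde{\mathbf z}=(\tilde{\mathbf w}_1-\tilde{\mathbf w}_2)/3$. Let $\mathbf a$ and $\mathbf a'$ be the walls of the forms $1-2s_ky_k$ and $1+2s_ky_k$, so that $\mathbf a-\mathbf a'=4s_k\mathbf e_k$. By (12) and the two lemmas,
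$$|\mathbf a\cdot\mathbf z-1|\le2\delta\rho,\qquad\mathbf a'\cdot\mathbf z-1\le-26\delta\rho.$$

In our training set $\Delta_{i1}+\Delta_{i2}=|D_{i12}(\mathbf W_T)|$. Since $T_{\mathbf s}\le\delta\rho$, centrality gives $\mathbf a\cdot\tilde{\mathbf z}-1\ge-4\delta\rho$ and $\mathbf a'\cdot\tilde{\mathbf z}-1\le-12\delta\rho$. Hence $s_k\tilde z_k>0$ for all $k$.

The linear image $(\tilde z_1,\dots,\tilde z_K)$ of the curve thus visits at least $2^{K-1}$ open orthants. A segment meets at most $K+1$ of them, so $N_\Psi\ge2^{K-1}/(K+1)$.

Finally, use no formula, take $Q=\lceil2000(B+\log(\gamma/T_0))\rceil$, and let $K$ be the largest integer with $2^KQ^{12}\le A_\Psi$. If $K<1$ the theorem is trivial. Otherwise $K\le\log(\gamma/T_0)$, so $Q$ meets all requirements, and (7) holds at the maximizer in (3). We obtain $N_\Psi\ge A_\Psi/(4Q^{13})$. □

## Appendix B. The proof of Proposition 6

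For a regular generator, the minimizer in (4) solves $\sum_j\varphi'(v_j-\xi)=1$, so $\xi>\max_jv_j$. With $p_j=\varphi''(v_j-\xi)$,
$$\partial_j\Psi_\varphi=\varphi'(v_j-\xi)>0,\qquad\nabla^2\Psi_\varphi=\operatorname{diag}(\mathbf p)-\frac{\mathbf p\mathbf p^{\top}}{\sum_jp_j}.$$
The inequalities $\varphi\ge0$ and $\varphi(u)\ge\varphi(0)+u$, together with the trial value $\xi=\max_jv_j$, give
$$0\le\Psi_\varphi-\max\le(m-1)\varphi(0).$$
At $\mathbf v=(u,0,\dots,0)$ we have $\sigma'(u)\le\min\{p_1,(m-1)p_2\}$. In particular, $\Psi_\varphi$ is a $B$-smoothing for some $B$ depending only on $\varphi$ and $m$.

(i) Put $y=1-u$ and $\ell=1+\log y$. Then $\varphi_H'=1/(y\ell^2)$ and $\varphi_H''=(\ell+2)/(y^2\ell^3)$. These formulas give regularity with $c_0=1/4$. The display above gives $0\le\Psi_H-\max\le1$.

For $u\le0$ and $\alpha=\varphi_H'(u)$ we have $y\le1/\alpha$. Hence $\varphi_H''(u)\le\alpha^2(3+\log(1/\alpha))^2$, and the right side increases on $(0,1]$. Each of the $m-1$ tied classes has $\alpha\le1/(m-1)$. After rescaling by $m$, we get $\sigma'\le m(3+\log m)^2/(m-1)\le2(3+\log m)^2$.

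(ii) On $\sum_jg_j=0$ the risk is strictly convex. It is also coercive, being at least $(\min_cP_c)(\max_jg_j-\min_jg_j)$. So $\hat{\mathbf g}$ exists and is unique. Let $\boldsymbol\pi^c$ be row $c$ of the stated matrix. Stationarity gives $P_j=\sum_cP_c\pi_j^c$, as in [20, Appendix B.5]. The matrix is positive, so this equation determines $P$.

Let $P_j>P_k$. Suppose $\hat g_j<\hat g_k$. Symmetry and monotonicity of $\Psi_\varphi$, with $\Psi_\varphi(\mathbf v+a\mathbf 1)=\Psi_\varphi(\mathbf v)+a$, give $\psi(\hat{\mathbf g},k)\le\psi(\hat{\mathbf g},j)$. Exchanging $\hat g_j$ and $\hat g_k$ then does not increase the risk, contradicting uniqueness. Suppose instead $\hat g_j=\hat g_k$. Symmetry gives $P_j-P_k=(P_j-P_k)(\pi_j^j-\pi_k^j)$, which is impossible because $\pi_j^j-\pi_k^j<1$. □

## Appendix C. The proof of Theorem 7

The argument is a complex-analytic version of short-step path following [13]. In case (ii), temperatures refer to $\Psi_{\varphi_H}$, so the final one is $T_0/m$. This changes $L$ by a constant factor. Constants $C$ have the dependence stated in the theorem.

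### C.1. Stability of the curvature

**Lemma 13.** *Let $\varphi$ be regular, $\theta\in(0,1)$ and $\varepsilon\in(0,1/2)$. There is a $c>0$, depending only on $\varphi$ and $\theta$, such that*
$$|\varphi''(z)-\varphi''(t)|\le\theta(\varphi''(t)+\varepsilon)$$
*whenever $t\le0$ and $|z-t|\le c(1+|t|)/\log(1/\varepsilon)$.*

**Proof.** We may assume $C_0\ge1$. On the disk of Definition 5, $F=\log(eC_0/\varphi'')$ is holomorphic, has positive real part, and is real at $t$. Put $\varrho=|z-t|/(c_0(1+|t|))$. Carathéodory's inequality gives $|F(z)-F(t)|\le2\varrho F(t)/(1-\varrho)$.

Let $\Gamma=\log(2eC_0/(\theta\varepsilon))$, and require $\varrho\le\theta/(16\Gamma)$. If $F(t)\le2\Gamma$, then $|F(z)-F(t)|\le\theta/2$, so $|\varphi''(z)-\varphi''(t)|\le\theta\varphi''(t)$. Otherwise $\operatorname{Re}F(z)\ge F(t)/2>\Gamma$, and both $|\varphi''(z)|$ and $\varphi''(t)$ are at most $\theta\varepsilon/2$. □

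### C.2. Local coordinates

Let $\mathbf z$ be the Newton variable, which is $\mathbf W$ in case (i) and $(\mathbf W,\boldsymbol\xi)$ otherwise. Let $\Pi$ be the projection on $\mathbf W$. Fix a temperature $\bar T$ not below the final one, with exact solution $\bar{\mathbf z}$, and put $\tau=n\bar T/\gamma$.

Let $t_{ij}=(v_{ij}-\xi_i)/\bar T\le0$ at this solution. In case (i), $e^{t_{ij}}$ are the softmax weights. The top class $j^*$ of example $i$ has $\varphi'(t_{ij^*})\ge1/m$. Since $|t|\varphi'(t)\le\varphi(0)$ for $t\le0$,
$$|t_{ij^*}|\le|t_{ij}|\le m\varphi(0)+\Delta_{ij}(\bar T)/\bar T\le e^{O(L)}.\tag{13}$$

Write $T=\bar T/(1+\zeta)$ and $\mathbf z=\bar{\mathbf z}+T\mathbf h$, allowing complex $\zeta$ and $\mathbf h$. Let $E(\mathbf h,\zeta)$ be $n/\gamma$ times the gradient of the objective in $\mathbf z$. The arguments $t_{ij}$ become $t_{ij}+\zeta t_{ij}+l_{ij}(\mathbf h)$, where $l_{ij}(\mathbf h)=\mathbf h_j\cdot\mathbf x_i$ in case (i) and $l_{ij}(\mathbf h)=\mathbf h_j\cdot\mathbf x_i-h_{\xi_i}$ otherwise. In all cases $E(\mathbf 0,0)=\mathbf 0$ and
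$$\partial_{\mathbf h}E=\frac{\tau\Pi}{1+\zeta}+\sum_\alpha q_\alpha\mathbf a_\alpha\mathbf a_\alpha^\top,\qquad\partial_\zeta E(\mathbf 0,\zeta)=\sum_\alpha q_\alpha u_\alpha\mathbf a_\alpha,$$
with the following meanings.

- In case (i), $\alpha=(i,j,k)$ with $j<k$, $\mathbf a_\alpha\cdot\mathbf h=l_{ij}(\mathbf h)-l_{ik}(\mathbf h)$ and $u_\alpha=t_{ij}-t_{ik}$. The number $q_\alpha$ is the product of the perturbed softmax weights of classes $j$ and $k$.
- In cases (ii) and (iii), $\alpha=(i,j)$, $\mathbf a_\alpha\cdot\mathbf h=l_{ij}(\mathbf h)$ and $u_\alpha=t_{ij}$. The number $q_\alpha$ is $\varphi''$ at the perturbed argument.

Let $H=\partial_{\mathbf h}E(\mathbf 0,0)$ and $\|\mathbf h\|_H^2=\mathbf h^*H\mathbf h$. We claim that $|l_{ij}(\mathbf h)|\le\kappa(1+|t_{ij}|)\|\mathbf h\|_H$, where in the three cases respectively
$$\kappa=\sqrt{\gamma/(nT_0)},\qquad\kappa=CL,\qquad\kappa=C(1+A_\varphi/\sqrt n).$$

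Case (i) follows from $H\succeq\tau I$. In the other cases put $y=1+|t_{ij}|$. The term $(i,j)$ of $H$ gives
$$\frac{|l_{ij}(\mathbf h)|}{y\|\mathbf h\|_H}\le\frac1{y\sqrt{\varphi''(t_{ij})}}\le\sqrt{\frac{C_0}{y\varphi'(1-y)}}.$$
For $\varphi_H$ this is $O(1+\log y)=O(L)$, which proves case (ii). Comparing class $j$ with $j^*$, and using $H\succeq\tau\Pi$, bounds the same ratio by $\sqrt{C_0m}+\sqrt{2/(\tau y^2)}$. Taking the smaller of the two bounds proves case (iii).

Choose $\varepsilon=e^{-O(L)}$ so small that $\varepsilon\sum_\alpha|\mathbf a_\alpha\cdot\mathbf h|^2\le\|\mathbf h\|_H^2$ and $\varepsilon m\max(1+|t_{ij}|)^2\le1$. This is possible by the claim and (13). Let $s=c/L\le1/100$ with $c$ small, and put $R=s/(2\kappa)$.

If $\|\mathbf h\|_H\le R$ and $|\zeta|\le s/2$, each $t_{ij}$ moves by at most $s(1+|t_{ij}|)$. Lemma 13 then gives
$$|q_\alpha-q_\alpha^0|\le(q_\alpha^0+\varepsilon)/60,$$
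where $q^0_\alpha$ is the unperturbed value. In case (i) we apply the lemma to each exponential with a small absolute $\theta$. Their sum stays within $2\theta$ of $1$, so normalizing and multiplying two weights gives an error $O(\theta)(q_\alpha^0+\varepsilon)$.

We also have $\sum_\alpha|q_\alpha|u_\alpha^2\le U$. In cases (ii) and (iii), Definition 5 gives $U=Cnm$. In case (i) we can take $U=CnL^2$, because $\sum_j\pi_j\log^2\pi_j\le C\log^2(2m)$ for every probability vector $\boldsymbol\pi$. Set
$$Z=\min\Big\{\frac s2,\ \frac R{16\sqrt U}\Big\}.\tag{14}$$
The Cauchy–Schwarz inequality now shows that, for $\|\mathbf h\|_H\le R$ and $|\zeta|\le Z$,
$$\|H^{-1/2}(\partial_{\mathbf h}E-H)H^{-1/2}\|\le\frac1{20},\qquad\|E(\mathbf 0,\zeta)\|_{H^{-1}}\le Z\sqrt{2U}\le\frac R8.\tag{15}$$

### C.3. The iteration

By (15), $\mathbf h\mapsto\mathbf h-H^{-1}E(\mathbf h,\zeta)$ is a contraction of the ball $\|\mathbf h\|_H\le R$. Its fixed point $\mathbf h(\zeta)$ is holomorphic in $\zeta$ and has norm at most $R/7$. For real $\zeta$ it is real, and by convexity it represents the exact solution at temperature $T$. Again by (15), a Newton step from a point of the ball multiplies the distance to $\mathbf h(\zeta)$ by at most $2/19$.

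Suppose the current iterate satisfies $\|(\mathbf z-\bar{\mathbf z})/\bar T\|_H\le R/2$. During a cooling step its coordinate $\mathbf h$ has norm at most $0.6R$. After the Newton step it is within $R/12$ of $\mathbf h(\zeta)$. The matrix $H$ at the new temperature is $\partial_{\mathbf h}E(\mathbf h(\zeta),\zeta)\preceq\frac{21}{20}H$. So the assumption holds again.

It also holds at the start. The minimizer in (4) is 1-Lipschitz in $\mathbf v$ for the maximum norm. Hence the initial point is within $e^{O(L)}$ of the exact solution, uniformly in the temperature. Its squared local norm is therefore at most $e^{O(L)}/\bar T$ for $\bar T\ge1$, which is below $R^2/4$ for a suitable $\bar T=e^{O(L)}$.

On both segments of a step, $\|\mathbf h-\mathbf h(\zeta)\|_H\le R$. In case (i), the error in $D_{ijk}$ is thus at most $sT$. In the other cases it is at most $\frac s2T(2+|t_{ij}|+|t_{ik}|)$. Each $1+|t_{ij}|$ is at most twice its value at the current temperature. By (13), the error is at most
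$$s\big(2(1+m\varphi(0))T+\Delta_{ij}(T)+\Delta_{ik}(T)\big).$$
For small $c$ this gives centrality. In case (ii) we use that the temperature of $\Psi_H$ is $mT$.

The number of steps is $O(L/Z)=O(L^2(1+\kappa\sqrt U))$, which gives the three bounds. □

## Appendix D. The proof of Theorem 10

### D.1. The upper bound

By Appendix C, at each step the path extends holomorphically to $|\zeta|\le Z$, where its norm is $e^{O(L)}$. The step covers at most $[0,Z/4]$. Interpolate at $d+1$ equally spaced points of this interval. By Hermite's contour formula, the error is at most $3^{-d}e^{O(L)}$. Errors at the nodes are amplified by at most $2^d$. So $d=O(L+\log(1/\epsilon))$ suffices, with $O(d)$ Newton steps for each node.

On each piece, the approximate validation margin is a minimum of $m-1$ polynomials. It can be maximized in polynomial time by real root isolation. The contraction estimates have slack, and all Hessians have eigenvalues between $e^{-O(L)}$ and $e^{O(L)}$. Hence polynomially many bits of precision suffice, provided the generator and its derivatives can be evaluated in polynomial time. This is so for $e^u$, $\varphi_H$ and power generators with rational $q$. □

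### D.2. The lower bounds

Take a $k$-CNF formula with $V$ variables. Let $K$ be the least integer with $K-\lfloor K/r\rfloor\ge V$, where $r=\lceil\log_2K\rceil+1$. Then $K=(1+o(1))V$. Index the variables by positions that are not multiples of $r$. Every assignment extends to an admissible pattern, by putting $+1$ in the other positions.

Build the training set of Appendix A.2 with the clause and output gates, and with $n=20Q$. Use the validation point $(\mathbf e_{\rm out}-3\delta\rho\,\mathbf e_{\rm u})/3$ with label $1$. Its margin is $\rho(y_{\rm out}-3\delta z_{\rm u})$, where $|z_{\rm u}-1|\le0.1$.

Suppose the formula is satisfiable. By Lemma 12, at some temperature every clause has a literal of value at least $7\delta$. By Lemma 11, every clause gate is then at most $-6\delta$, and $y_{\rm out}\ge5\delta$. The margin is at least $\delta\rho\ge T_0$.

Suppose it is unsatisfiable. At every temperature, the signs of the $y_k$ falsify some clause, so all its literals have value at most $0$. Its gate is at least $-\delta$, and $y_{\rm out}\le2\delta$. The margin is at most $-0.7\delta\rho\le-T_0$.

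Thus temperature selection decides satisfiability. It remains to choose parameters satisfying (7).

For (ii), we may assume that $q$ is rational, by decreasing it slightly. Take $Q$ polynomial in $V$. Let $t$ be the least positive integer with $t^{q-1}\ge C4^KQ^{24}$, where $C$ is large enough for the tail bound, and let $T_0=4^{-K}Q^{-24}t^{-2}$. Then (7) holds, the instance has polynomial length, and
$$T_0^{-\frac{q-1}{2(q+1)}}=2^KV^{O(1)}.$$
This proves NP-hardness. Any fixed improvement of the exponent would solve $k$-SAT in time $O(2^{(1-\epsilon')V})$, with $\epsilon'>0$ independent of $k$. This contradicts SETH. For the $\mathcal C$-loss, $q$ may be taken arbitrarily large.

For (iii), take $t=1$ and $m=1/T_0=2\cdot4^KQ^{24}$. Since $B$ is polylogarithmic in $m$, the requirement $Q\ge32B$ can be met with $Q$ polynomial in $V$. The bound $S(1)\le1/m$ gives (7). Now $\sqrt m=2^KV^{O(1)}$, and the same argument applies. □
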